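\documentclass[conference, 10pt]{IEEEtran}
\usepackage{amsfonts, amsmath, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{On the Threshold of $q$-ary Codes:\\ a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kindarji, Cohen and Chabanne stated a Gaussian threshold bound for increasing sets of $q$-ary words, and inferred from it a bound on the decoding error probability of every code. We give a short, self-contained proof of the first bound, and of the second for binary codes with a fixed transmitted codeword, both with the original constants. The usual induction on the length is replaced by Taylor's formula and a maximum principle.

The second bound cannot be proved in its stated generality: it fails for every $q\geq 3$, and for the average error probability of non-linear binary codes. For $q\geq3$ and a fixed transmitted codeword, our proof gives a weaker bound in its place. For linear codes of minimal distance $d$, with ties counted as errors, the slope at the threshold is at least $\sqrt{d/(4\pi(q-1))}$.
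\end{abstract}

\section{Introduction}

In \cite{KCC10}, Kindarji \textit{et al.} related the security of an authentication protocol to the decoding threshold of a Reed-Solomon code. The setting is the following. A word of a code of minimal distance $d$ goes through the $q$-ary symmetric channel with transition probability $p$. An error occurs when another codeword is at least as close to the received word as the one that was sent. Write $P_e(p)$ for the probability of this event, and define $p_c$ by $P_e(p_c)=\frac12$. The main theorem of \cite{KCC10}, its Theorem~2, asserts that for every code
\begin{equation}
P_e(p) \lesseqqgtr \Phi\Big(\sqrt{d}\,\big(\sqrt{-\ln(1-p)}-\sqrt{-\ln(1-p_c)}\big)\Big).
\label{eq:claim}
\end{equation}
Here $\Phi$ is the normal distribution function, and $\lesseqqgtr$ stands for $\leq$ below the threshold and $\geq$ above it. The assertion is inferred from a bound on increasing sets, their Theorem~1.

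The proof in \cite{KCC10} leaves the analytic work to an isoperimetric inequality of Tillich and Z\'emor \cite{TZ00}, to whom the binary case is due. The established route to such inequalities \cite{Tal93,Bob97,BG99,TZ00} is an induction on the length, whose step requires a non-linear two-point inequality. A short Fourier-analytic proof of Talagrand's inequality is known \cite{EKLM}, but it does not provide the constant in (\ref{eq:claim}).

For larger alphabets, Pernice, Sprumont and Wootters \cite{PSW24} pointed out that the argument of \cite{KCC10} is incomplete. By another induction, they obtained a slope of order at least $(1-p_c)\sqrt{d/q^3}$ for linear codes with $d$ large compared to $q$, under a decoder that breaks ties.

We show in Section~\ref{sec:counter} that the statement (\ref{eq:claim}) is itself false for every $q\geq3$, so that no proof at full strength exists. In Section~\ref{sec:thres} we prove the bound on increasing sets for every $q$, the bound (\ref{eq:claim}) for each codeword of a binary code, and a weaker bound for each codeword of a $q$-ary code. All three come from one lemma, and no isoperimetric result is assumed.

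Our approach is to let the errors arrive in continuous time, as in the increasing processes studied by Aldous \cite{Ald16}. The two sides of the isoperimetric inequality are equal at time $0$, and a maximum principle prevents them from crossing. The use of a semigroup together with a gradient bound comes from Bakry and Ledoux \cite{BL96}; it was recently developed for reversible dynamics on the cube in \cite{CCZ26}. A maximum principle is applied to Gaussian inequalities in \cite{IV15}. What we have not found elsewhere is the direct comparison made in Lemma~\ref{lem:iso}, the switching counts of Lemma~\ref{lem:code}, and the counter-examples.

\section{The Threshold, by a Maximum Principle}
\label{sec:thres}

A threshold follows from two facts: the derivative of the measure of a set is the size of its boundary, and this boundary cannot be small. We establish them in this order, then turn to codes.

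\subsection{The Margulis-Russo Identity in Continuous Time}

Let $q\geq2$ and $H_q=\{0,\ldots,q-1\}^n$, with Hamming distance $d(x,y)$, weight $w(x)$ and measure
$$\mu_p(x)=\Big(\frac{p}{q-1}\Big)^{w(x)}(1-p)^{n-w(x)}.$$
Write $x^{i,a}$ for the word $x$ with its $i$-th symbol replaced by $a$. A \emph{move} at $x$ is a pair $(i,a)$ with $x_i=0$ and $a\neq0$.

Let $\Omega\subset H_q$ be \emph{decreasing}, meaning that $x\in\Omega$ implies $x^{i,0}\in\Omega$ for all $i$. A move at $x$ is an \emph{exit} if $x\in\Omega$ and $x^{i,a}\notin\Omega$. Let $h(x)$ be the number of exits at $x$, divided by $q-1$.

For $u:H_q\to\mathbb{R}$, with sums over the moves at $x$, define
\begin{align*}
Lu(x)&=\frac{1}{q-1}\sum_{(i,a)}\big(u(x^{i,a})-u(x)\big),\\
\Gamma u(x)&=\frac{1}{q-1}\sum_{(i,a)}\big(u(x^{i,a})-u(x)\big)^2.
\end{align*}
Throughout, the time $t$ is tied to $p$ by $1-p=e^{-t}$. Given $x$, form a random word $Y$ by replacing each zero of $x$, independently and with probability $p$, by a uniform non-zero symbol. Put $T_tu(x)=\E\,u(Y)$, so that $T_tu(0)=\int u\,d\mu_p$.

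The operator $L$ is a sum of commuting one-coordinate operators $L_i$ with $L_i^2=-L_i$. Hence $e^{tL}=\prod_i(I+pL_i)=T_t$, and $\partial_tT_t=LT_t=T_tL$. Since $L\one_\Omega=-h$, we obtain the identity of Margulis and Russo \cite{Mar74,Rus82} in the form
\begin{equation}
\frac{d}{dt}\mu_p(\Omega)=-\int h\,d\mu_p.
\label{eq:russo}
\end{equation}

The function $h$ also controls the effect of a change of starting word. Set
$$\sigma(t)=\begin{cases}\sqrt{2t}&\text{if } q=2,\\ \sqrt{e^{2t}-1}&\text{if } q\geq3,\end{cases}$$
so that $\sigma\sigma'$ equals $1$ in the first case and $(1-p)^{-2}$ in the second.

\begin{lemma}[Gradient bound]
\label{lem:grad}
Let $\Omega$ be decreasing, $m=T_t\one_\Omega$ and $g=T_t\sqrt{h}$. Then $\Gamma m\leq\sigma\sigma'g^2$ for all $t>0$.
\end{lemma}

\begin{IEEEproof}
Fix $x$. For a move $(i,a)$ at $x$, let
$$\delta_{i,a}=\Pr(Y^{i,0}\in\Omega,\ Y^{i,a}\notin\Omega),$$
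and let $\bar\delta_i$ be its mean over $a\neq0$. As $\Omega$ is decreasing,
\begin{align*}
m(x^{i,a})&=\Pr(Y^{i,0}\in\Omega)-\delta_{i,a},\\
m(x)&=\Pr(Y^{i,0}\in\Omega)-p\bar\delta_i.
\end{align*}
The sum over $a\neq 0$ of the squared differences is
$$\sum_a\delta_{i,a}^2-(q-1)(2p-p^2)\bar\delta_i^{\,2}.$$
It equals $(1-p)^2\delta_{i,1}^2$ if $q=2$, and never exceeds $\sum_a\delta_{i,a}^2$. In both cases,
$$\Gamma m(x)\leq\frac{\sigma\sigma'}{q-1}\sum_{(i,a)}\big((1-p)\delta_{i,a}\big)^2.$$
Now $(1-p)\delta_{i,a}$ is the probability that $(i,a)$ is an exit at $Y$. Let $v(y)$ be the indicator vector of the exits at $y$, divided by $\sqrt{q-1}$. Its Euclidean norm is $\sqrt{h(y)}$. The right-hand side above is $\sigma\sigma'\|\E\,v(Y)\|^2$, and $\|\E\,v(Y)\|\leq\E\,\|v(Y)\|=g(x)$.
\end{IEEEproof}

\subsection{A Threshold for Increasing Sets}

Let $\Psi=\Phi'\circ\Phi^{-1}$, extended continuously by $\Psi(0)=\Psi(1)=0$. It satisfies $\Psi(1-r)=\Psi(r)$, and on $(0,1)$ we have $\Psi'=-\Phi^{-1}$ and $\Psi''=-1/\Psi$. Being concave and non-negative, it satisfies $\Psi((1-s)r+sz)\geq(1-s)\Psi(r)$ for $s\in[0,1]$. For $r,z\in(0,1)$, Taylor's formula therefore gives
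\begin{multline}
\Psi(r)+\Psi'(r)(z-r)-\Psi(z)\\
=\int_0^1\frac{(1-s)(z-r)^2}{\Psi((1-s)r+sz)}\,ds\leq\frac{(z-r)^2}{\Psi(r)}.
\label{eq:taylor}
\end{multline}
The resulting inequality extends to $z\in[0,1]$ by continuity.

\begin{lemma}[Isoperimetric inequality]
\label{lem:iso}
For every decreasing $\Omega\subset H_q$ and every $p\in(0,1)$,
$$\Psi(\mu_p(\Omega))\leq\sigma(t)\int\sqrt{h}\,d\mu_p.$$
\end{lemma}

\begin{IEEEproof}
With $m$ and $g$ as in Lemma~\ref{lem:grad}, consider
$$F=\Psi(m)-\sigma g.$$
This function of $(x,t)$ is continuous in $t$ and vanishes at $t=0$. We show that $F\leq0$; the lemma is the case $x=0$.

At a point where $F>0$, we have $t>0$ and $0<m<1$. Apply (\ref{eq:taylor}) with $r=m(x)$ and $z=m(x^{i,a})$, and sum over the moves at $x$. Since $\partial_tm=Lm$, this gives $(\partial_t-L)\Psi(m)\leq\Gamma m/\Psi(m)$. Since $\partial_tg=Lg$, we also have $(\partial_t-L)(\sigma g)=\sigma'g$. So, by Lemma~\ref{lem:grad},
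\begin{equation}
(\partial_t-L)F\leq\frac{\sigma\sigma'g^2}{\Psi(m)}-\sigma'g=-\frac{\sigma'g}{\Psi(m)}\,F\leq0.
\label{eq:sub}
\end{equation}

Suppose that $F$ takes a positive value at some time $\tau$, and choose $(x,t)$ maximizing $e^{-t}F$ on $H_q\times[0,\tau]$. There $F>0$ and $t>0$. Maximality in $t$ gives $\partial_tF\geq F>0$, and maximality in $x$ gives $LF\leq0$. This contradicts (\ref{eq:sub}).
\end{IEEEproof}

For $q=2$, this is the inequality of \cite{TZ00}, and we pass from it to a threshold in the standard way. Let $\Omega$ be neither empty nor $H_q$, and write $N=\int h\,d\mu_p$. Suppose that, at a given $p\in(0,1)$ and for some $\Delta>0$,
\begin{equation}
N\geq\Delta\,\mu_p(h>0).
\label{eq:delta}
\end{equation}
By Cauchy-Schwarz, $\int\sqrt h\,d\mu_p\leq\sqrt{N\mu_p(h>0)}\leq N/\sqrt\Delta$. Then (\ref{eq:russo}) and Lemma~\ref{lem:iso} give
\begin{equation}
\frac{d}{dt}\,\Phi^{-1}\big(1-\mu_p(\Omega)\big)=\frac{N}{\Psi(\mu_p(\Omega))}\geq\frac{\sqrt\Delta}{\sigma(t)}.
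\label{eq:slope}
\end{equation}

Following \cite{KCC10}, call $A\subset H_q$ \emph{increasing} if it contains every word whose support includes the support of a word of $A$. For $x\in A$, let $h_A(x)$ count the words outside $A$ at distance $1$ from $x$. We can now prove Theorem~1 of \cite{KCC10}.

\begin{thm}
\label{thm:sets}
Let $A\subset H_q$ be increasing, and neither empty nor $H_q$. Let $\Delta>0$ be a lower bound on the non-zero values of $h_A$. There is a unique $\theta\in(0,1)$ with $\mu_\theta(A)=\frac12$, and
$$\mu_p(A)\lesseqqgtr\Phi\Big(\sqrt{2\Delta}\,\big(\sqrt{-\ln\theta}-\sqrt{-\ln p}\big)\Big),$$
with $\leq$ for $0<p\leq\theta$ and $\geq$ for $\theta\leq p<1$.
\end{thm}

\begin{IEEEproof}
Membership in $A$ depends only on the support. Map each word to the binary word that has a $1$ exactly at its zeros. Then $A$ is the preimage of a decreasing set $\Omega\subset H_2$, the measure $\mu_p$ becomes $\mu_{1-p}$, and $h_A$ becomes $h$. Thus (\ref{eq:delta}) holds, and we may apply (\ref{eq:slope}) in $H_2$ at time $-\ln p$. As $\sqrt{2t}$ is a primitive of $1/\sqrt{2t}$, it says that
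$$\Phi^{-1}(\mu_p(A))+\sqrt{-2\Delta\ln p}$$
is non-decreasing in $p$. In particular $\mu_p(A)$ increases strictly, from $\mu_0(A)=0$ to $\mu_1(A)=1$. Comparing the values at $p$ and at $\theta$ gives the bounds.
\end{IEEEproof}

\begin{rem}
The wording of \cite{KCC10} also admits sets $A$ whose complement is increasing. Their measure decreases with $p$, so the printed bounds must be mirrored. Mapping each word to the indicator of its support, the same proof gives
$$1-\mu_p(A)\lesseqqgtr\Phi\Big(\sqrt{\tfrac{2\Delta}{q-1}}\,\big(\sqrt{t}-\sqrt{-\ln(1-\theta)}\big)\Big).$$
\end{rem}

\subsection{A Threshold for the Decoding of $q$-ary Codes}

Let $C\subset H_q$ have at least two words and minimal distance $d$. Fix the transmitted codeword. After a translation we may take it to be $0$; for a linear code, $P_e$ does not depend on this choice. Define the \emph{margin} and the decoding region by
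$$f(x)=\min_{c\in C\setminus\{0\}}d(x,c)-w(x),\qquad\Omega=\{f\geq1\},$$
so that $P_e(p)=1-\mu_p(\Omega)$. Setting a non-zero symbol to $0$ lowers $w(x)$ by one and each $d(x,c)$ by at most one, so $\Omega$ is decreasing.

For $q\geq3$, the complement of $\Omega$ need not be increasing, contrary to what is used in \cite{KCC10}. With the ternary repetition code of length $4$, the word $0011$ causes an error and $0012$ does not. We therefore go back to (\ref{eq:delta}).

For each $x$, choose a nearest non-zero codeword $c=c(x)$. Among the positions $j$ in the support of $c$, let
\begin{itemize}
\item $\alpha(x)$ count those with $x_j=0$;
\item $\varepsilon(x)$ count those with $x_j=c_j$;
\item $\beta(x)$ count the others, which we call \emph{neutral}.
\end{itemize}
Then $f=\alpha-\varepsilon$ and $\alpha+\beta+\varepsilon\geq d$, whence
\begin{equation}
2\alpha+\beta\geq d\quad\text{on }\Omega.
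\label{eq:dist}
\end{equation}
Let $S_k=\{f=k\}$. A move lowers $f$ by at most $2$, so $h$ vanishes outside $S_1\cup S_2$. At each of the $\alpha$ positions $j$ above, every move lowers $d(x,c)-w(x)$ by at least $1$, and the move $(j,c_j)$ lowers it by $2$. Therefore
\begin{equation}
h\geq\alpha\ \text{ on }S_1,\qquad h\geq\frac{\alpha}{q-1}\ \text{ on }S_2.
\label{eq:exits}
\end{equation}

If $q=2$, no position is neutral, so $h\geq d/2$ wherever $h>0$. This is all that the binary case requires. For $q\geq3$ we must also bound $\beta$, which we do on average.

\begin{lemma}
\label{lem:code}
Let $p\in(0,1)$. The decoding region satisfies (\ref{eq:delta}) with $\Delta=\frac{d}{2(q-1)}$ if $C$ is binary or linear over $\mathbb{F}_q$, and with $\Delta=\frac{(1-p)d}{2(q-1)}$ in every case.
\end{lemma}

\begin{IEEEproof}
We may assume $q\geq3$. Let $\alpha_k$ and $\beta_k$ be the integrals of $\alpha$ and $\beta$ over $S_k$ with respect to $\mu_p$. We first show that
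\begin{equation}
\beta_2\leq(q-2)\alpha_1.
\label{eq:switch}
\end{equation}
Given $x\in S_2$ and a neutral position $j$, let $y$ be obtained by switching $x_j$ to $c(x)_j$. Then $w(y)=w(x)$, so $\mu_p(y)=\mu_p(x)$, and $y\in S_1$. Moreover
$$d(x,c(y))\geq w(x)+2>d(y,c(y)),$$
which forces $c(y)_j=y_j\neq0$. Given $y$, there are thus at most $\varepsilon(y)\leq\alpha(y)$ choices for $j$, and $q-2$ choices for $x_j$. This proves (\ref{eq:switch}).

By (\ref{eq:exits}), $(q-1)N\geq(q-1)\alpha_1+\alpha_2$. Together with (\ref{eq:dist}) and (\ref{eq:switch}), this gives
\begin{align}
d\,\mu_p(h>0)&\leq2\alpha_1+2\alpha_2+\beta_1+\beta_2\nonumber\\
&\leq2(q-1)N+\beta_1-(q-2)\alpha_1.
\label{eq:sum}
\end{align}

If $C$ is linear, we use the multiples of $c=c(x)$, as in \cite[Lemma~10]{PSW24}. At each neutral position, $x$ agrees with one of the $q-2$ codewords $\lambda c$, $\lambda\neq0,1$. A word $x\in\Omega$ agrees with each of them at fewer than $\alpha(x)$ positions of their common support. Hence $\beta_1\leq(q-2)\alpha_1$, and (\ref{eq:sum}) is at most $2(q-1)N$.

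For an arbitrary code, let $x\in S_1$ and let $j$ be neutral. Then $(j,c(x)_j)$ is an exit at $y=x^{j,0}$, and
$$\mu_p(x)=\frac{p}{(q-1)(1-p)}\,\mu_p(y).$$
Each of the $(q-1)h(y)$ exits at $y$ comes from at most $q-2$ words $x$. Hence $\beta_1\leq(q-2)\frac{p}{1-p}N$, and (\ref{eq:sum}) is at most $2(q-1)N/(1-p)$.
\end{IEEEproof}

It remains to integrate (\ref{eq:slope}).

\begin{thm}
\label{thm:codes}
Let $C\subset H_q$ have at least two words and minimal distance $d$. Let $P_e$ be the error probability for a fixed transmitted codeword, ties counting as errors. There is a unique $p_c\in(0,1)$ with $P_e(p_c)=\frac12$, and
$$P_e(p)\lesseqqgtr\Phi\bigg(\sqrt{\frac{d}{q-1}}\,\big(\rho(p)-\rho(p_c)\big)\bigg),$$
with $\leq$ for $0<p\leq p_c$ and $\geq$ for $p_c\leq p<1$, where
\begin{itemize}
\item[(a)] $\rho(p)=\sqrt{-\ln(1-p)}$ if $q=2$;
\item[(b)] $\rho(p)=\frac{1}{\sqrt2}\arccos(1-p)$ if $q\geq3$ and $C$ is linear over $\mathbb{F}_q$;
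\item[(c)] $\rho(p)=\int_0^p\sqrt{\frac{1-s}{2s(2-s)}}\,ds$ if $q\geq3$ and $C$ is arbitrary.
\end{itemize}
\end{thm}

\begin{IEEEproof}
For $q=2$, a primitive of $1/\sigma$ is $\sqrt{2t}$. For $q\geq3$, we have $dt/\sigma(t)=dp/\sqrt{p(2-p)}$. In each of the three cases, (\ref{eq:slope}) and Lemma~\ref{lem:code} then give
$$\frac{d}{dp}\,\Phi^{-1}(P_e(p))\geq\sqrt{\frac{d}{q-1}}\;\rho'(p)>0.$$
So $P_e$ is strictly increasing. Also $P_e(0)=0$, and $P_e(1)=1$ because $\Omega$ has no word of weight $n$. Thus $p_c$ exists and is unique, and we integrate between $p_c$ and $p$.
\end{IEEEproof}

Case (a) is exactly (\ref{eq:claim}). In case (b) we have $\rho'\geq1/\sqrt2$, so
$$P_e'(p_c)\geq\sqrt{\frac{d}{4\pi(q-1)}}.$$
Compared with the order of the slope in \cite{PSW24}, this gains a factor $q/(1-p_c)$, although the two results treat ties differently.

\section{Explicit Codes for Which the Stated Bound Fails}
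\label{sec:counter}

Theorem~\ref{thm:codes} recovers (\ref{eq:claim}) under two restrictions: the alphabet is binary, and the codeword is fixed. We now show that neither can be removed. We write $t_c=-\ln(1-p_c)$ and use $\Phi(-z)\leq e^{-z^2/2}$ for $z\geq0$.

\subsection{Repetition Codes over Three or More Symbols}

Let $q\geq3$, and let $C$ consist of the $q$ constant words of length $d=2q+1$. This code is linear when $q$ is a prime power. A word lies in $\Omega$ exactly when $0$ occurs in it more often than every other symbol. In particular, $\Omega$ contains a word with three zeros and two copies of each other symbol, so
$$1-P_e(p)\geq e^{-3t}\Big(\frac{p}{q-1}\Big)^{2q-2}.$$
For $p\geq p_c$, the bound (\ref{eq:claim}) would give
$$1-P_e(p)\leq\exp\Big(-\frac d2\big(\sqrt t-\sqrt{t_c}\big)^2\Big).$$
Since $d/2>3$, these are incompatible as $t\to\infty$. The lower bound in (\ref{eq:claim}) thus fails for all $p$ close enough to $1$.

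\subsection{Averaging over a Non-Linear Binary Code}

For non-linear codes, \cite{KCC10} takes $P_e$ to be the average over a uniformly chosen codeword. Fix $d\geq 1$, and let $k\geq1$ and $\ell\geq d$. For $u\in\{0,1\}^k$, let $u^{(r)}$ be the word $u$ with each bit repeated $r$ times. The two families of words
$$\big(0^\ell,\,u^{(d)},\,0^{k(\ell-d)}\big)\quad\text{and}\quad\big(1^\ell,\,u^{(\ell)}\big)$$
have the same size, and together form a code of minimal distance $d$.

A word of the first family is wrongly decoded as soon as one of its $k$ blocks is entirely flipped, which has probability $1-(1-p^d)^k$. A word of the second is at distance at least $\ell$ from all the others. By the union bound and the law of large numbers, its error probability tends to $0$ as $\ell\to\infty$, for fixed $k$ and $p<\frac12$. Taking $k$ large, and then $\ell$, makes the average $P_e$ arbitrarily close to $\frac12$ at both $p=0.1$ and $p=0.4$.

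However, (\ref{eq:claim}) implies $|\Phi^{-1}(P_e(p))|\geq\sqrt d\,|\sqrt t-\sqrt{t_c}|$. The two values of $\sqrt t$ differ by more than $\frac13$, so the right-hand side exceeds $\sqrt d/6$ at one of them, wherever $p_c$ lies. This is a contradiction.

\subsection{Numerical Example: a $(2048,1,2048)_{2^{64}}$ MDS Code}

The failure in our first example occurs as $p\to1$, where the nearest codeword is no longer the most likely one. The next occurs at $p=\frac12$, with the length and the field of the application in \cite{KCC10}. Take the repetition code with $d=2048$ and $q=2^{64}$, which is a Reed-Solomon code of dimension $1$.

Decoding succeeds if the received word has at least two zeros and no repeated non-zero symbol. At $p=1-2^{-9}$, the first condition fails with probability $p^{2048}+4p^{2047}<0.1$, and the second with probability at most $\binom{2048}{2}/(q-1)<2^{-42}$. Hence $t_c>9\ln2$, and (\ref{eq:claim}) would give
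$$P_e(\tfrac12)\leq\Phi\big(-2\sqrt{d\ln2}\big)\leq4^{-d}.$$
But a received word without any zero is strictly closer to another codeword than to $0$, so $P_e(\frac12)\geq2^{-d}$. The upper bound in (\ref{eq:claim}) fails as well.

\section{Conclusion}

We set out to simplify the proof of the threshold theorem of \cite{KCC10}. Its analytic content reduces to the triangle inequality of Lemma~\ref{lem:grad}, the Taylor estimate (\ref{eq:taylor}), and the sign of a derivative at a maximum. These yield, with the original constants, the bound on increasing sets over any alphabet and the bound (\ref{eq:claim}) for each codeword of a binary code.

For $q\geq3$ the bound (\ref{eq:claim}) is false, and Theorem~\ref{thm:codes} is a weaker substitute. It gives a sharp threshold only when $d$ is large compared to $q$, so it does not cover the parameters $d=1793$, $q=2^{64}$ considered in \cite{KCC10}. We do not know whether linear codes always have a slope of order at least $\sqrt d$ at the threshold, uniformly in $q$.

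\end{document}
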